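\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lema}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\paragraph{Proof.}}
\newcommand{\epf}{\quad$\blacksquare$\medskip}

\begin{document}

\title{Linear covers, bipotentials and Jordan algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buliga, de Saxc\'e and Vall\'ee used a minimax theorem of Fan to build a bipotential from a family of convex potentials, under a convexity hypothesis on both the family and the family of conjugates. For the Cauchy bipotential the hypothesis holds because the potentials are linear in one parameter and their conjugates are linear in another.

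We determine, in finite dimension, all the families of dissipation potentials which depend linearly on finitely many parameters and whose conjugates form a convex set. No smoothness or homogeneity is assumed. These families are sums of power laws, attached to a decomposition of Moreau type, and of quadratic forms taken from a Jordan algebra. The bipotentials generated by the maximal families are computed in closed form.
\end{abstract}

{\bf MSC-class:} 49J53; 26B25; 17C50

\section{Introduction}

A dissipative material is called standard when its constitutive law, a relation between dual variables $x\in X$ and $y\in Y$, reads $y\in\partial\phi(x)$ for a convex potential $\phi$. In order to treat non monotone laws, de Saxc\'e and Feng \cite{SF} replaced the sum $\phi(x)+\phi^*(y)$ in Fenchel's inequality by a separately convex function $b(x,y)$, called a bipotential.

Buliga, de Saxc\'e and Vall\'ee \cite{BSV1} construct bipotentials by covering the graph of the law with the graphs of standard laws $\partial\phi_\lambda$, and setting
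\begin{equation}\label{inf}
b(x,y)=\inf_{\lambda}\,\{\phi_\lambda(x)+\phi_\lambda^*(y)\}.
\end{equation}
In \cite{BSV2} (see also the survey \cite{BSV3}) they show that this is a bipotential when both $\phi_\lambda$ and $\phi^*_\lambda$ satisfy a convexity condition in $\lambda$ which comes from Fan's minimax theorem \cite{Fan}.

No family satisfying this condition is exhibited in \cite{BSV2}, but one can be found in \cite[Section 7]{BSV1}. The potentials $\lambda|x|^2/2$ are linear in the modulus $\lambda$, and their conjugates are linear in the compliance $1/\lambda$. Fan's inequalities are then equalities, and \eqref{inf} is the Cauchy bipotential $|x|\,|y|$. Since conjugation is far from linear, this is a strong coincidence. {\it Which families $\lambda_1f_1+\dots+\lambda_kf_k$, with any number of moduli, behave in the same way?}

Theorem \ref{main} gives the complete list. The space splits into two factors. On the first one each modulus multiplies a power law, with its own exponent and its own gauge. On the second one the potentials are quadratic forms, which make up a Jordan algebra. In particular, moduli can be mixed by conjugation only where the material is linear.

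The closest earlier result is a theorem of Jensen \cite{Jensen}, extended by Bik, Eisenmann and Sturmfels \cite{BES}: the inverses of the elements of a linear space of symmetric matrices fill a linear space exactly when the space is a Jordan algebra. It settles our question when the $f_i$ are assumed to be quadratic. Walsh \cite{Walsh} proved that a cone with a gauge-reversing bijection is symmetric. Conjugation reverses the order, but in our problem it is given only on a small open set and has no homogeneity a priori; moreover we have to identify the functions, not only the cone which they span. The special role of the exponent $2$ recalls Behrends' theorem that $L^p$-projections commute when $p\neq2$ \cite{Beh}.

We do not treat the covers for which Fan's inequalities are strict, nor those in which neither the potentials nor their conjugates are linear in the parameters.

\section{Notations and definitions}

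$X$ and $Y$ are finite dimensional real vector spaces in duality. For a function $\phi$ on $X$ we write $\phi^*$ for the Fenchel conjugate, $\partial\phi$ for the subdifferential and $\phi'(x;w)$ for the one-sided directional derivative. If $\phi$ is convex, the graph of $\partial\phi$ is
$$M(\phi)=\{(x,y)\mid \phi(x)+\phi^*(y)=\langle x,y\rangle\}.$$

\begin{defi}
A potential is a convex function $\phi:X\to[0,\infty)$ with $\phi(0)=0$ whose conjugate is finite everywhere.
\end{defi}

Finiteness is the standing assumption of \cite[Section 4]{BSV2}, and the normalization is the usual one for dissipation. A potential grows faster than linearly, its conjugate is a potential on $Y$, and $M(\phi)$ projects onto $X$ and onto $Y$.

The letters $r,d$ denote conjugate exponents in $(1,\infty)$, so that $(r-1)(d-1)=1$. For $p,q\ge0$ and $\kappa>0$ Young's inequality reads
\begin{equation}\label{young}
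\kappa\,p^r/r+\kappa^{1-d}q^d/d\ \ge\ pq .
\end{equation}
Equality holds if and only if $q=\kappa p^{r-1}$, which is also the condition for the left hand side to be stationary in $\kappa$.

We often use the fact that a finite convex function which is constant on a linear subspace is invariant under translations along that subspace.

\section{Bipotentials and linear covers}

The next two definitions come from \cite{BSV1,BSV2}, and are stated here for potentials.

\begin{defi}
A function $b$ on $X\times Y$ is a bipotential if it is separately convex and lower semicontinuous, if $b(x,y)\ge\langle x,y\rangle$ everywhere, and if each of the relations $y\in\partial b(\cdot,y)(x)$ and $x\in\partial b(x,\cdot)(y)$ is equivalent to $b(x,y)=\langle x,y\rangle$. The set where this equality holds is the graph of $b$.
\end{defi}

\begin{defi}
A (convex lagrangian) cover of $M\subset X\times Y$ is a family of potentials $\phi_\lambda$, indexed by a compact Hausdorff space, such that $\phi_\lambda(x)$ and $\phi^*_\lambda(y)$ are continuous in $\lambda$ and $M=\bigcup M(\phi_\lambda)$. It is Fan bi-implicitly convex if for any $\lambda_1,\lambda_2$, any $\alpha\in[0,1]$ and any $x$ there is $\lambda$ such that, for all $z$,
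\begin{equation}\label{fan}
\phi_\lambda(x)-\phi_\lambda(z)\le\alpha\big(\phi_{\lambda_1}(x)-\phi_{\lambda_1}(z)\big)+(1-\alpha)\big(\phi_{\lambda_2}(x)-\phi_{\lambda_2}(z)\big),
\end{equation}
and if the conjugates have the same property.
\end{defi}

By \cite[Theorem 4.4]{BSV2}, if $M$ has closed convex sections and the cover is Fan bi-implicitly convex, then \eqref{inf} is a bipotential with graph $M$. We study the following class of covers.

\begin{defi}
A cover is uniformly Fan convex if in \eqref{fan}, and in its dual version, $\lambda$ can be chosen independently of the point. A cover is linear if the set $\mathcal C=\{\phi_\lambda\}$ spans a finite dimensional vector space and has non empty interior in it.
\end{defi}

If \eqref{fan} holds for all $x$ and $z$ then, by exchanging them, it is an equality. Taking $z=0$ we see that {\it a cover is uniformly Fan convex if and only if $\mathcal C$ and $\mathcal C^*=\{\phi_\lambda^*\}$ are convex sets of functions}. The sections of $M$ are then convex, and they are closed by compactness, so the theorem just quoted applies.

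There are two sources of examples. The first one uses a decomposition property similar to Kantorovich's axiom for lattice-valued norms.

\begin{defi}
A Moreau system on $Y$ consists of sublinear functions $h,q_1,\dots,q_m:Y\to[0,\infty)$ such that:
\begin{enumerate}
\item[(a)] no $q_i$ vanishes identically, and the origin is the only common zero of the $q_i$;
\item[(b)] every $y$ can be written $y=y_1+\dots+y_m$ with $q_j(y_i)=\delta_{ij}\,q_j(y)$ and $h(y)=\sum h(y_i)$.
\end{enumerate}
We associate to it the cones $K_i=\{y\mid q_j(y)=0\text{ for }j\ne i\}$ and the functions
$$p_i(x)=\max\{\langle x,y\rangle-h(y)\mid y\in K_i,\ q_i(y)\le1\}.$$
\end{defi}

\begin{prop}\label{moreau}
For any Moreau system, any conjugate exponents $r_i,d_i$ and any $\lambda_i>0$, the functions
$$\phi_\lambda=\sum\lambda_i\,p_i^{r_i}/r_i,\qquad \psi_\lambda=h+\sum\lambda_i^{1-d_i}q_i^{d_i}/d_i$$
are conjugate potentials. The functions $p_i^{r_i}$ are linearly independent, and $\phi_\lambda$ is not a potential if some $\lambda_i\le0$.
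\end{prop}

\pf We have
$$\psi_\lambda^*(x)=\sum_i\ \sup_{y_i\in K_i}\big\{\langle x,y_i\rangle-h(y_i)-\lambda_i^{1-d_i}q_i(y_i)^{d_i}/d_i\big\}.$$
Here $\le$ follows from (b), and $\ge$ follows from sublinearity applied to $y=\sum y_i$. The $i$-th term equals $\sup_{s\ge0}\{s\,p_i(x)-\lambda_i^{1-d_i}s^{d_i}/d_i\}=\lambda_ip_i(x)^{r_i}/r_i$. This proves the first claim.

On $M(\phi_\lambda)$ the sum $\phi_\lambda(x)+\psi_\lambda(y)$ is minimal with respect to $\lambda$, hence $q_j(y)=\lambda_jp_j(x)^{r_j-1}$ for all $j$. By (a) and (b), $K_i\ne\{0\}$. Letting $y$ go to infinity in $K_i$, we find points $x$ at which $p_i$ is arbitrarily large and the other $p_j$ vanish. The remaining claims follow. \epf

{\bf Examples.} {\bf (1.)} (Power laws) For $m=1$ condition (b) is empty. If $q$ is a norm and $h$ is the support function of a compact convex set $C\ni0$, then $p$ is the distance to $C$ in the dual norm. We obtain the viscoplastic potentials $\lambda\operatorname{dist}(x,C)^r/r$, and in particular the cover of the Cauchy bipotential.

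{\bf (2.)} (Polar cones) Let $K\neq\{0\},Y$ be a closed convex cone in a Euclidean space $Y$, and let $y_+$, $y_-$ be the projections of $y$ on $K$ and on its polar cone. By Moreau's decomposition theorem \cite{Mor}, $h=0$, $q_1(y)=|y_+|$, $q_2(y)=|y_-|$ is a Moreau system, with $p_i=q_i$. It describes a material with different moduli and exponents in tension and in compression.

{\bf (3.)} (Jordan algebras) This is the second source. A {\it Jordan algebra of operators} on a Euclidean space $E$ is a linear space $\mathcal A$ of symmetric operators which contains $\id$ and is closed under squaring. With $A$ and $B$ it contains $ABA$ and all the functions of $A$. For positive definite $A\in\mathcal A$ the conjugate of $\frac12\langle Ax,x\rangle$ is $\frac12\langle A^{-1}y,y\rangle$, and $A^{-1}\in\mathcal A$.

\section{Main result}

\begin{thm}\label{main}
Let $V$ be a vector space of real functions on $X$, of finite dimension $k\ge1$. The following statements are equivalent.
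\begin{enumerate}
\item[(a)] $V$ is spanned by a linear, uniformly Fan convex cover.
\item[(b)] Some non empty open subset of $V$ consists of potentials whose conjugates lie in an affine space of functions of dimension at most $k$.
\item[(c)] There are dual decompositions $X=X_0\times E$, $Y=Y_0\times E$ with $E$ Euclidean, a Moreau system $h,q_1,\dots,q_m$ on $Y_0$, exponents $r_i\in(1,\infty)$ and a Jordan algebra of operators $\mathcal A$ on $E$, such that $V$ is the space of the functions
$$\phi_{\lambda,A}(x)=\sum_{i=1}^m\frac{\lambda_i}{r_i}\,p_i(x_0)^{r_i}+\frac12\langle Ax_E,x_E\rangle,\qquad\lambda\in\R^m,\ A\in\mathcal A .$$
One of the two factors may be trivial.
\end{enumerate}
\end{thm}

By Proposition \ref{moreau}, the potentials in such a space are the $\phi_{\lambda,A}$ with all $\lambda_i>0$ and $A$ positive definite, and
\begin{equation}\label{conj}
\phi^*_{\lambda,A}(y)=h(y_0)+\sum_{i=1}^m\frac{\lambda_i^{1-d_i}}{d_i}\,q_i(y_0)^{d_i}+\frac12\langle A^{-1}y_E,y_E\rangle .
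\end{equation}
The linear, uniformly Fan convex covers are therefore given by the convex bodies of such parameters $(\lambda,A)$ which have a convex image under $(\lambda_i,A)\mapsto(\lambda_i^{1-d_i},A^{-1})$.

If the potentials are even, so are $h$ and the $q_i$. The $K_i$ are then subspaces and $Y_0$ is their direct sum. In this case $V$ is a direct sum of instances of Examples 1 and 3.

The theorem also tells which generalizations of the Cauchy bipotential arise in this way. For $x\in E$ let $S_x\in\mathcal A$ be defined by $\tr(AS_x)=\langle Ax,x\rangle$ for all $A\in\mathcal A$.

\begin{cor}\label{bip}
Let $V$ be as in Theorem \ref{main}. The infimum of $\phi(x)+\phi^*(y)$ over all the potentials $\phi\in V$ is a bipotential, equal to
$$b(x,y)=h(y_0)+\sum_{i=1}^mp_i(x_0)\,q_i(y_0)+\tr\Big[\big(S_{x_E}^{1/2}S_{y_E}S_{x_E}^{1/2}\big)^{1/2}\Big].$$
\end{cor}

The last term is the fidelity of two positive operators. Its expression as an infimum is due to Alberti \cite{Alb}.

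\pf The function $\phi(x)+\phi^*(y)$ is jointly convex in $(\phi,y)$ and in $(\phi^*,x)$, and both $\phi$ and $\phi^*$ range over convex sets. Hence $b$ is finite and separately convex. The function $b-\langle\cdot,\cdot\rangle$ is non negative and vanishes on $M(\phi)$, so its minimum in either variable is $0$. Thus $b$ is a bipotential.

The infimum in $\lambda_i$ is given by \eqref{young}. The negative part $N\ge0$ of $S_x$ belongs to $\mathcal A$ and $-\tr N^2=\langle Nx,x\rangle\ge0$, so $S_x\ge0$. For positive definite $S,S'\in\mathcal A$ the convex function $\frac12\tr(AS+A^{-1}S')$ is stationary at
$$A=S^{-1/2}(S^{1/2}S'S^{1/2})^{1/2}S^{-1/2}\in\mathcal A,$$
where its value is the trace of $(S^{1/2}S'S^{1/2})^{1/2}$. In the semidefinite case add $\epsilon\,\id$ to $S$ and $S'$, and exchange the infima in $A$ and $\epsilon$. \epf

Example 2 gives $b=|x_+||y_+|+|x_-||y_-|$. If $E$ is a space of rectangular matrices and $\mathcal A$ consists of the left multiplications by symmetric matrices, then $b(x,y)$ is the sum of the singular values of $x^Ty$.

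\section{Three lemmas}

The first lemma selects subgradients affinely.

\begin{lema}\label{sel}
Let $\mathcal F$ be a finite dimensional affine space of real functions on $X$, let $\phi$ be an interior point of the set of its convex members, and let $y\in\partial\phi(x)$. There is an affine map $J:\mathcal F\to Y$, linear if $\mathcal F$ is a vector space, such that $J\phi=y$ and $Jf\in\partial f(x)$ for every convex $f\in\mathcal F$.
\end{lema}

\pf For $f\in\mathcal F$ and small $\epsilon$ the functions $\phi\pm\epsilon(f-\phi)$ are convex, with sum $2\phi$. Hence $f$ is locally Lipschitz, and differentiable at every point $z$ where $\phi$ is. The maps $f\mapsto\nabla f(z)$ are bounded for such $z$ near $x$. Their limits as $z\to x$, and the convex combinations of these limits, send every convex $f$ into $\partial f(x)$. By \cite[Theorem 25.6]{Rock}, $y$ is a convex combination of limits of $\nabla\phi(z)$. \epf

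The second lemma says that a power law which holds on a small interval of moduli persists for all larger moduli. The function $p$ is not assumed to be convex.

\begin{lema}\label{cont}
Let $\phi_0,p$ be real functions on $X$ and $\psi_0,q$ real functions on $Y$, with $p,q\ge0$. Put
$$\phi_\kappa=\phi_0+\kappa\,p^r/r,\qquad\psi_\kappa=\psi_0+\kappa^{1-d}q^d/d .$$
Suppose that $\phi_\kappa$ is convex and $\phi_\kappa^*=\psi_\kappa$ for $\kappa\in I=(\kappa_1,\kappa_2)$, where $0<\kappa_1<\kappa_2$. Then the same is true for all $\kappa>\kappa_1$.
\end{lema}

\pf The functions $\phi_0$ and $p^r$ are linear combinations of convex functions, so they are continuous and have directional derivatives. The same is true of $p$ on the set $\{p>0\}$. Let
$$\Delta(x,y)=\phi_0(x)+\psi_0(y)+p(x)q(y)-\langle x,y\rangle .$$
If $y\in\partial\phi_\kappa(x)$ with $\kappa\in I$, then $\phi_\kappa(x)+\psi_\kappa(y)$ is minimal with respect to $\kappa\in I$. By \eqref{young} we obtain, for $\kappa\in I$,
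\begin{align}
&q(y)=\kappa p(x)^{r-1}\ \Longrightarrow\ \Delta(x,y)\ge0,\label{c1}\\
&y\in\partial\phi_\kappa(x)\iff q(y)=\kappa p(x)^{r-1}\ \text{ and }\ \Delta(x,y)=0.\label{c2}
\end{align}
We shall prove the following statement, for all $x$ and all $\kappa>0$.
\begin{quote}
$(*)$ The set $\{y\mid\langle\cdot,y\rangle\le\phi_\kappa'(x;\cdot)\}$ is not empty, and its elements satisfy $\phi_\kappa(x)+\psi_\kappa(y)=\langle x,y\rangle$.
\end{quote}
This suffices. Indeed, for $\kappa>\kappa_1$ the function $\phi_\kappa$ grows faster than linearly, so $\phi_\kappa-\langle\cdot,y\rangle$ has a minimizer for every $y$. Applying $(*)$ there gives $\phi_\kappa^*(y)=\psi_\kappa(y)$. Then $(*)$ says that $\phi_\kappa$ has a subgradient at every point, so it is convex.

If $p(x)=0$, then by \eqref{c2} the set $\partial\phi_\kappa(x)$ is the same for all $\kappa\in I$. Hence $\phi'_\kappa(x;\cdot)$, which is affine in $\kappa$, does not depend on $\kappa$, and $(*)$ follows from \eqref{c2}.

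Let now $p(x)>0$. For $\beta>0$ put
$$D(x,\beta)=\{y\mid\langle\cdot,y\rangle\le\phi_0'(x;\cdot)+\beta p'(x;\cdot)\}.$$
For $\beta=\kappa p(x)^{r-1}$ this is the set in $(*)$. If moreover $\kappa\in I$, it equals $\partial\phi_\kappa(x)$ and has support function $\phi_0'(x;\cdot)+\beta p'(x;\cdot)$.

Fix $\kappa_0\in I$ and choose $\bar y\in\partial\phi_{\kappa_0}(x)$. Lemma \ref{sel} gives points $x_\kappa\in\partial\psi_\kappa(\bar y)$, $\kappa\in I$, which depend affinely on $\kappa^{1-d}$, with $x_{\kappa_0}=x$. By \eqref{c2},
\begin{equation}\label{c3}
p(x_\kappa)=(\kappa/\kappa_0)^{1-d}\,p(x),\qquad\Delta(x_\kappa,\bar y)=0 .
\end{equation}
So these points form an open segment $\Sigma\ni x$ on which $p$ and $\phi_0$ are affine.

We claim that, for every $\beta>0$, the set $D(z,\beta)$ does not depend on $z\in\Sigma$. Each point of $\Sigma$ lies in an open subsegment $\Sigma_1$ such that $\beta p^{1-r}\in I$ on $\Sigma_1$ for all $\beta$ in some open interval. Take such a $\beta$, a point $z\in\Sigma_1$ and $y\in D(z,\beta)$. Then $q(y)=\beta$. The function $\Delta(\cdot,y)$ is affine on $\Sigma_1$, is non negative by \eqref{c1}, and vanishes at $z$. Therefore it vanishes on $\Sigma_1$, and by \eqref{c2} $y$ belongs to $D(z_1,\beta)$ for all $z_1\in\Sigma_1$. It follows that $\phi_0'(z;\cdot)+\beta p'(z;\cdot)$ is independent of $z\in\Sigma_1$, for an interval of values of $\beta$. Hence $\phi_0'(z;\cdot)$ and $p'(z;\cdot)$ are locally constant, thus constant, on $\Sigma$. This proves the claim.

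Moreover, for $y\in D(x,\beta)$ the affine function $\Delta_\beta=\phi_0+\beta p-\langle\cdot,y\rangle$ on $\Sigma$ has a non negative derivative at $x$ in both directions, so it is constant.

Finally let $\kappa>0$ and $\beta=\kappa p(x)^{r-1}$. By \eqref{c3}, a move along $\Sigma$ multiplies $p$ by any chosen factor in a neighbourhood of $1$ which does not depend on $x$. Finitely many such moves lead to a point $z$ with $\beta p(z)^{1-r}\in I$. Then $D(x,\beta)=D(z,\beta)$ is not empty. Each of its elements $y$ satisfies $q(y)=\beta$ and $\Delta(z,y)=0$. Since $\Delta_\beta$ is constant along the moves, $\Delta(x,y)=0$ too. This is $(*)$. \epf

For the third lemma, and for the rest of the paper, we recall some facts from \cite[Chapters I--IV]{FK}. Let $\Omega\subset V$ be an open convex cone with pointed closure, $\mathcal G$ the identity component of its linear automorphism group, and $\mathfrak g$ the Lie algebra of $\mathcal G$. A non zero vector on an extreme ray of $\bar\Omega$ is called {\it extreme}.

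\begin{enumerate}
\item[(S1)] The characteristic function $\chi$ of $\Omega$ is smooth and satisfies $\chi(Gu)=\chi(u)/\det G$ for $G\in\mathcal G$. The Hessian $\gamma_u$ of $\log\chi$ at $u$ is positive definite. The map $u\mapsto u^\sharp=-D\log\chi(u)$ is a diffeomorphism from $\Omega$ onto the open dual cone.

\item[(S2)] (Koecher--Vinberg, \cite[Theorem III.3.1]{FK}) Suppose that $\mathcal G$ is transitive on $\Omega$ and that $\Omega$ is self-dual for $\gamma_e$, for one and hence for every $e\in\Omega$. Then for each $a$ there is a unique $\gamma_e$-self-adjoint element of $\mathfrak g$ which sends $e$ to $a$. Write it as $f\mapsto a\circ_ef$. The product $\circ_e$ makes $V$ a Euclidean Jordan algebra with unit $e$ and cone of squares $\bar\Omega$. By uniqueness, $Ga\circ_{Ge}Gf=G(a\circ_ef)$. This algebra is the direct sum of its simple ideals, which span the irreducible factors of $\Omega$ and so do not depend on $e$.

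\item[(S3)] Fix $e$, write $\circ$ for $\circ_e$, let $(\cdot,\cdot)$ be the trace form and let $P(a)f=2a\circ(a\circ f)-a^2\circ f$. The cone is self-dual for the trace form, and orthogonal elements of $\bar\Omega$ have product zero. The inversion has derivative $-P(u)^{-1}$, and $(Gu)^{-1}=(G^T)^{-1}u^{-1}$, with $G^T\in\mathcal G$. The extreme vectors are the positive multiples of the primitive idempotents. For an idempotent $c$, $P(c)$ is the orthogonal projection on $\{f\mid c\circ f=f\}$. For $a$ extreme, $P(a)f=(a,f)\,a$.

\item[(S4)] A primitive idempotent in a simple ideal of dimension greater than $1$ is the matrix unit $E_{11}$ of a subalgebra isomorphic to the real symmetric $2\times2$ matrices, whose rank one projections are primitive in $V$.
\end{enumerate}

Products of the kind considered next are familiar in the theory of tube domains \cite{KMO}. We give a direct proof of the statement we need.

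\begin{lema}\label{jordan}
Let $a\cdot f=B_af$ be a commutative bilinear product on $V$. Suppose that $B_a\in\mathfrak g$ for all $a$, that $a\cdot a\in\bar\Omega\setminus\{0\}$ for $a\ne0$, and that $f\cdot f\in\R f$ for $f$ extreme. Then $\Omega$ is as in {\rm (S2)} and the product is $\circ_e$, where $e\in\Omega$ is determined by $e^\sharp(a)=\tr B_a$.
\end{lema}

\pf For $N\in\mathfrak g$, (S1) gives $u^\sharp(Nu)=\tr N$. Differentiating in $u$ we get $\gamma_u(Nu,f)=u^\sharp(Nf)$. In particular
\begin{equation}\label{gam}
\gamma_u(u,f)=u^\sharp(f),\qquad\gamma_u(B_ua,f)=u^\sharp(a\cdot f).
\end{equation}
So $B_u$ is self-adjoint and positive definite for $\gamma_u$. By continuity, for $f$ extreme the eigenvalues of $B_f$ are real and non negative, and the one with eigenvector $f$ is positive. Hence $a\mapsto\tr B_a$ is positive on $\bar\Omega\setminus\{0\}$, and equals $e^\sharp$ for a unique $e\in\Omega$.

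Now $\gamma_e(e\cdot e,f)=e^\sharp(B_fe)=\tr B_f=\gamma_e(e,f)$, so $e\cdot e=e$. Any $N\in\mathfrak g$ with $Ne=0$ generates isometries of $\gamma_e$, so it is skew, and it satisfies $e^\sharp\circ N=0$. Applied to the self-adjoint operator $B_e-\id$, this shows that $e$ is a unit, and then $\gamma_e(a,f)=e^\sharp(a\cdot f)$. Applied to $[B_a,B_f]$, it gives $\gamma_e(a,f\cdot g)=\gamma_e(f,a\cdot g)$. Thus every $B_g$ is self-adjoint.

Every $N\in\mathfrak g$ is the sum of $B_{Ne}$ and a skew element, so $\mathfrak g$ and $\mathcal G$ are closed under adjoints. Since $B_u$ is invertible, $\mathfrak gu=V$ for all $u\in\Omega$. The orbits of $\mathcal G$ are thus open, and $\mathcal G$ is transitive. Finally $(Ge)^\sharp=\gamma_e(e,G^{-1}\cdot)$ corresponds under $\gamma_e$ to the image of $e$ by the adjoint of $G^{-1}$. By (S1), $\Omega$ is self-dual for $\gamma_e$, and (S2) identifies the product. \epf

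\section{Proof of Theorem \ref{main}}

(c) $\Rightarrow$ (a). Take the parameters $1\le\lambda_i\le2$, $\id\le A\le2\,\id$. By \eqref{conj}, the potentials and their conjugates both form convex sets.

(a) $\Rightarrow$ (b). Suppose that the convex set $\mathcal C^*$ contains a simplex of dimension $k+1$. On its relative interior each function $\psi\mapsto\psi^*(x)$ is finite and convex, hence continuous. Conjugation would map this interior continuously and injectively into $V$, against the invariance of domain.

(b) $\Rightarrow$ (c). Let $U\subset V$ be a convex open set as in (b), and let $W$ be the span of the differences of conjugates of elements of $U$. Thus $\dim W\le k$, and the functions in $V$ and $W$ are locally Lipschitz and vanish at the origin. Let $\Omega\supset U$ be the interior of the cone of non negative functions in $V$. Write $L(\phi)=\phi^*$, and let $\partial_a$ denote the derivative with respect to $\phi$ in the direction $a\in V$. There are seven steps.

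\paragraph{Step 1. The first derivative of conjugation.}
For each $y$ the function $\phi\mapsto\phi^*(y)$ is convex and continuous on $U$. Fix $\phi$ and suppose that $\partial\phi^*(y)=\{x\}$. For small $a\in V$ and $x_a\in\partial(\phi+a)^*(y)$ we have
$$-a(x)\le(\phi+a)^*(y)-\phi^*(y)\le-a(x_a),$$
and $x_a\to x$ as $a\to0$ by \cite[Theorem 24.5]{Rock}. So this function is differentiable at $\phi$. Such points $y$ are dense, hence the evaluations at them span the dual of $W$, and $L$ is differentiable at $\phi$. Differentiable convex functions are $C^1$, so $L$ is $C^1$.

Put $T_\phi=-DL(\phi):V\to W$. If $(x,y)\in M(\phi)$, then $(\phi+f)^*(y)\ge\phi^*(y)-f(x)$ for all $f$. Therefore
\begin{equation}\label{T}
(T_\phi f)(y)=f(x)\qquad\text{for all }f\in V,\ (x,y)\in M(\phi).
\end{equation}
It follows that $T_\phi$ is injective, hence bijective, and that $T_\phi f\ge0$ if and only if $f\ge0$. In particular $L(U)$ is open in its affine hull.

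\paragraph{Step 2. The second derivative is a Jordan product.}
By Alexandrov's theorem, at almost every $x$ all the functions $f\in V$ have a second order Taylor expansion. Denote their Hessians by $H_f$. Fix such an $x$, fix $\phi\in U$ and put $y=\nabla\phi(x)$. Lemma \ref{sel}, applied to $\phi^*$ at $y$, gives points $x_a\in\partial(\phi+a)^*(y)$ which are affine in $(\phi+a)^*$, hence $C^1$ in $a$, and equal to $x$ for $a=0$. Write $x_{ta}=x+tw_a+o(t)$.

The point $x_{ta}$ minimizes $\phi+ta-\langle\cdot,y\rangle$. At a point $x+tw+o(t)$ this function exceeds its value at $x$ by
$$t^2\big(\tfrac12\langle w,H_\phi w\rangle+\langle w,\nabla a(x)\rangle\big)+o(t^2).$$
So $w_a$ minimizes the bracket, that is, $H_\phi w_a=-\nabla a(x)$.

By \eqref{T}, $(T_{\phi+a}f)(y)=f(x_a)$, which is differentiable at $a=0$. Again by \eqref{T}, the evaluations at these points $y$ span the dual of $W$. Hence $T$ is differentiable at $\phi$, and we may define a product on $V$ by
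\begin{equation}\label{prod}
(\partial_aT_\phi)f=-T_\phi(a\cdot_\phi f).
\end{equation}
We have just shown that, for almost every $x$,
\begin{equation}\label{hess}
(a\cdot_\phi f)(x)=\langle H_\phi^{-1}\nabla a(x),\nabla f(x)\rangle ,
\end{equation}
where the gradients lie in the range of $H_\phi$ and the inverse is taken modulo the kernel. This kernel does not depend on $\phi\in U$: if $H_\phi w=0$, then $H_{\phi\pm\epsilon f}\ge0$ gives $\langle w,H_fw\rangle=0$ for all $f\in V$.

By \eqref{hess} the product is commutative, and as a function of $\phi$ it is smooth and homogeneous of degree $-1$. By \eqref{prod}, $L$ is smooth. Also $a\cdot_\phi a\ge0$, and $a\cdot_\phi a=0$ forces $\nabla a=0$ almost everywhere, so $a=0$.

The operators $T_\phi^{-1}T_{\phi-ta}$ are automorphisms of $\Omega$, so the multiplication by $a$ belongs to $\mathfrak g$. If $f$ is extreme, then $T_{\phi+tf}f$ is non negative and, by \eqref{prod}, non increasing in $t$. Thus $0\le T_\phi^{-1}T_{\phi+tf}f\le f$ for small $t\ge0$. This vector is then a multiple of $f$, and so is $f\cdot_\phi f$.

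By Lemma \ref{jordan}, the product $\cdot_\phi$ equals $\circ_{\varepsilon(\phi)}$ for a smooth map $\varepsilon:U\to\Omega$, homogeneous of degree $1$. Let $V=\bigoplus V_i$ be the decomposition into simple ideals. We write $a_i$ for the components of $a$.

\paragraph{Step 3. A formula for the conjugates.}
Equation \eqref{prod} says that $D^2L(f,g)=-DL(f\cdot_\phi g)$. Since $D^3L$ is symmetric,
\begin{equation}\label{sym}
\partial_a(f\cdot_\phi g)-a\cdot_\phi(f\cdot_\phi g)\quad\text{is symmetric in }a,f,g .
\end{equation}
Fix $\phi$ and omit it from the notation. Differentiating $\varepsilon\cdot g=g$ shows that for $f=\varepsilon$ the expression \eqref{sym} equals $-(\partial_a\varepsilon)\cdot g-a\cdot g$. So $(\partial_a\varepsilon)\cdot g=(\partial_g\varepsilon)\cdot a$. Taking $g=\varepsilon$ we get $\partial_a\varepsilon=\zeta\cdot a$ for some $\zeta\in V$, and $(\zeta\cdot a)\cdot g=(\zeta\cdot g)\cdot a$.

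The form $\gamma_\varepsilon((\zeta\cdot a)\cdot g,f)=\gamma_\varepsilon(\zeta,a\cdot(g\cdot f))$ is then symmetric in $a,g,f$, whence $(\zeta\cdot a)\cdot g=\zeta\cdot(a\cdot g)$. The eigenspaces of the self-adjoint multiplication by $\zeta$ are therefore ideals, and it acts on $V_i$ as a scalar $\zeta_i(\phi)$. Euler's identity gives $\varepsilon(\phi)=\sum\zeta_i(\phi)\phi_i$. Differentiating this, and comparing with $\partial_a\varepsilon=\sum\zeta_ia_i$, we see that the $\zeta_i$ are constants. They are positive because $\varepsilon,\phi\in\Omega$. With $d_i=1/\zeta_i$,
\begin{equation}\label{di}
a\cdot_\phi f=d_i\ a\circ_\phi f\qquad\text{for }f\in V_i .
\end{equation}

From now on we fix $e\in U$, use the Jordan structure $\circ=\circ_e$, and write $\tilde f=T_ef$. The inversion $\iota$ satisfies
$$D^2\iota(\phi)(f,g)=-D\iota(\phi)(2f\circ_\phi g).$$
This is clear at $\phi=e$, and follows at $\phi=Ge$ from (S2) and (S3). So on $V_i$ the symmetry \eqref{sym} holds for both $d_i\circ_\phi$ and $2\circ_\phi$. Eliminating the derivative, we find that $d_i(2-d_i)\,a\circ(f\circ g)$ is symmetric. If $d_i\ne2$ then $V_i$ is associative, the eigenspaces of all its multiplications are ideals, and $\dim V_i=1$. Hence
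$$d_i=2\quad\text{whenever}\quad\dim V_i>1 .$$

Let $f\in V_i$. By \eqref{prod} and \eqref{di}, $T_{te}f=t^{-d_i}\tilde f$ for $t$ near $1$. If $(x,y)\in M(e)$ then $(x,ty)\in M(te)$, so \eqref{T} gives
\begin{equation}\label{hom}
\tilde f(ty)=t^{d_i}\tilde f(y),
\end{equation}
first for $t$ near $1$ and then, by iteration, for all $t>0$.

If some $\phi\in U$ vanishes at a point then all of $V$ does, because $\phi\pm\epsilon f\ge0$. So the set $\{\phi=0\}=\partial\phi^*(0)$ is the same for all $\phi\in U$. Let $h\ge0$ be its support function. Then $\phi^*(ty)=th(y)+o(t)$ as $t\downarrow0$. The functions in $W$ are therefore $o(t)$ along rays, and \eqref{hom} gives $d_i>1$.

Using Jordan powers in each $V_i$, define the bijection
$$j:\Omega\to\Omega,\qquad j(\phi)=\sum_i\frac{\phi_i^{\,1-d_i}}{d_i-1}.$$
Like $L$, it satisfies $D^2j(f,g)=-Dj(f\cdot_\phi g)$, and $Dj(e)=-\id$. So $DL\,(Dj)^{-1}$ is constant, equal to $T_e$, and $\phi^*-\widetilde{j(\phi)}$ is a fixed function on $Y$. This function is positively homogeneous of degree $1$, by \eqref{hom} and $(te)^*(ty)=te^*(y)$. Its behaviour at the origin shows that it is $h$. Thus, for $\phi\in U$,
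\begin{equation}\label{L}
\phi^*=h+\widetilde{j(\phi)} .
\end{equation}

\paragraph{Step 4. Continuation to the whole cone.}
Let $\Omega_0\supset U$ be the interior of the set of those $\phi\in\Omega$ which are convex and satisfy \eqref{L}. By \eqref{hom} it is invariant under multiplication by positive numbers.

Let $\phi\in\Omega_0$ and let $f\in V_i$ be extreme. There are $t_0>0$, $g_0\in V$ and $g\in\bar\Omega$ such that
$$j(\phi+tf)=g_0+(t+t_0)^{1-d_i}g\qquad(t>-t_0).$$
This is clear if $\dim V_i=1$. Otherwise write $\phi=Ge$ and $f=Gc/t_0$, with $G\in\mathcal G$ and $c$ a primitive idempotent, and use
$$(\phi+tf)^{-1}=(G^T)^{-1}\big(e-c+t_0(t+t_0)^{-1}c\big).$$
Since $f\ge0$ and $\tilde g\ge0$, Lemma \ref{cont} applies with $\kappa=t+t_0$. It shows that $\phi+f$ is convex and satisfies \eqref{L}. As $\Omega_0+f$ is open, it is contained in $\Omega_0$.

Every element of $\Omega$ is the sum of a small multiple of $e$ and of finitely many extreme vectors. Hence $\Omega_0=\Omega$. In particular Step 1 applies with $U=\Omega$. Moreover $h+t\tilde f$ is convex for all $f\in\Omega$ and $t>0$, so {\it $\tilde f$ is convex for every $f\in\bar\Omega$}.

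\paragraph{Step 5. Decomposition of vectors.}
Define $\eta:Y\to V$ by $\tilde f(y)=(f,\eta(y))$ for all $f$. By self-duality $\eta(y)\in\bar\Omega$. If $\eta(y)=0$ then $e^*(ty)=th(y)$ for $t>0$, so $y=0$.

Put $R(\phi)=-Dj(\phi)^{-1}$. This self-adjoint operator is $P(\phi_i)$ on the ideals of dimension greater than $1$, and the multiplication by $\phi_i^{d_i}$ on the others. It extends continuously to $\bar\Omega$, and $R(c)=P(c)$ for every idempotent $c$.

Given $y$, choose $x$ with $y\in\partial e(x)$, and let $J:V\to Y$ be the linear map provided by Lemma \ref{sel}, with $Je=y$. For $\phi\in\Omega$ we have $(x,J\phi)\in M(\phi)$. By \eqref{T} and \eqref{L},
$$(f,\eta(y))=f(x)=(R(\phi)^{-1}f,\eta(J\phi)),$$
$$h(J\phi)=\langle x,J\phi\rangle-\phi(x)-(j(\phi),\eta(J\phi)).$$
Since $R(\phi)j(\phi)=\sum\phi_i/(d_i-1)$ is linear in $\phi$, there is a linear form $\ell$ on $V$ such that
\begin{equation}\label{J}
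\eta(J\phi)=R(\phi)\,\eta(y),\qquad h(J\phi)=\ell(\phi)\qquad\text{for all }\phi\in\bar\Omega .
\end{equation}

For $a$ extreme let $K(a)=\{y\mid\eta(y)\in\R_+a\}$. If $c$ is a primitive idempotent then, by (S3), $K(c)$ is the zero set of the non negative convex function $\tilde e-\tilde c$. By \eqref{hom} it is a closed convex cone. The cones attached to different rays meet only at the origin. Finally \eqref{J} gives
\begin{equation}\label{Jc}
\eta(Jc)=\tilde c(y)\,c,\qquad\text{so that}\quad Jc\in K(c).
\end{equation}

\paragraph{Step 6. The ideals of dimension greater than $1$ give quadratic forms.}
Let $c$ be a primitive idempotent in such an ideal. In the subalgebra given by (S4) put
$$c=E_{11},\quad\bar c=E_{22},\quad s=E_{12}+E_{21},\quad a_t=c+ts+t^2\bar c .$$
Each $a_t$ is extreme, $(a_t,c)=1$ and $(a_1,a_{-1})=0$.

Let $y\in K(c)$, with $J$ as in Step 5. By \eqref{J}, $\eta$ vanishes at $J(e-c)$ and at $J\bar c$. So $Jc=y$ and $J\bar c=0$. Setting $\hat y=Js$, we get $Ja_t=y+t\hat y$ and
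\begin{equation}\label{hat}
\eta(y+t\hat y)=\tilde c(y)\,a_t\qquad(t\in\R).
\end{equation}
As $\ell(\bar c)=h(0)=0$, the function $h(y+t\hat y)=\ell(a_t)$ is affine in $t$. It is non negative, hence constant. Letting $t\to\pm\infty$ and using homogeneity, we obtain
$$\eta(\pm\hat y)=\tilde c(y)\,\bar c,\qquad h(\pm\hat y)=0 .$$

Apply the same construction to the vector $-\hat y\in K(\bar c)$, with $c$ and $\bar c$ exchanged; this exchange fixes $a_1$. We obtain a vector $v$ with
$$\pm v\in K(c),\qquad h(\pm v)=0,\qquad-\hat y+v\in K(a_1).$$
Since also $y+\hat y\in K(a_1)$, we have $y+v\in K(a_1)\cap K(c)=\{0\}$. Therefore {\it $K(c)$ is a linear subspace on which $h$ vanishes}. This holds for every extreme ray of the ideal.

Let $y,z\in K(c)$. By \eqref{hat}, $z\mp\hat z$ belongs to the subspace $K(a_{\mp1})$. The convex function $\tilde a_{\pm1}$ vanishes on this subspace, so it is invariant along it, and
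$$\tilde a_{\pm1}(y+\hat z)=\tilde a_{\pm1}(y\pm z)=\tilde c(y\pm z).$$
In the same way $\tilde c(y+\hat z)=\tilde c(y)$ and $\tilde{\bar c}(y+\hat z)=\tilde{\bar c}(\hat z)=\tilde c(z)$. The identity $a_1+a_{-1}=2c+2\bar c$ now reads
$$\tilde c(y+z)+\tilde c(y-z)=2\tilde c(y)+2\tilde c(z).$$
Being continuous, $\tilde c$ is a quadratic form on $K(c)$.

The zero set $Z$ of $\tilde c$ is a convex cone, with $Z\cap K(c)=\{0\}$. The decomposition $y=Jc+J(e-c)$ of an arbitrary vector shows that $Y=K(c)+Z$. For $z\in Z$ write $-z=u+z_1$ with $u\in K(c)$ and $z_1\in Z$. Then $-u=z+z_1\in Z\cap K(c)$, so $-z=z_1\in Z$. Thus $Z$ is a subspace complementary to $K(c)$, and $\tilde c$ is invariant along it. Hence $\tilde c$ is a quadratic form on $Y$. The primitive idempotents span the ideal, so $\tilde f$ is a quadratic form for every $f$ in the ideal.

\paragraph{Step 7. The splitting.}
Let $c_1,\dots,c_m$ be the units of the one dimensional ideals, with exponents $d_1,\dots,d_m$. Let $V_E$ be the sum of the other ideals, with unit $e_E$. Let $Y_0$ be the kernel of the non negative quadratic form $\tilde e_E$, and let $E$ be the sum of the subspaces $K(c)$ for $c$ primitive in $V_E$.

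The convex functions $h$ and $\tilde c_i$ vanish on each of these subspaces $K(c)$, so they are invariant along $E$. For $f\in V_E\cap\bar\Omega$ the form $\tilde f$ is dominated by a multiple of $\tilde e_E$. Hence all the forms $\tilde f$, $f\in V_E$, are invariant along $Y_0$. It follows that $\eta=0$ on $Y_0\cap E$, so this intersection is trivial.

Write $e_E$ as a sum of primitive idempotents $c$. Then
$$y=\sum_iJc_i+\sum_cJc ,$$
and \eqref{Jc} shows that $Y=Y_0\oplus E$. It also shows that the second sum vanishes when $y\in Y_0$.

Define $q_i\ge0$ on $Y_0$ by $q_i^{d_i}/d_i=\tilde c_i/(d_i-1)$. This function is positively homogeneous and has convex sublevel sets, so it is sublinear. It is not identically zero, and a common zero of the $q_i$ is a zero of $\eta$. For $y\in Y_0$, by \eqref{J} and \eqref{Jc}, the vectors $y_i=Jc_i$ satisfy $q_j(y_i)=\delta_{ij}q_j(y)$ and $h(y)=\sum h(y_i)$. So $h,q_1,\dots,q_m$ is a Moreau system on $Y_0$.

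Give $E$ the Euclidean structure for which $\tilde e_E(y)=|y_E|^2/2$, and let $X=X_0\times E$ be the dual decomposition. For $f\in V_E$ write $\tilde f(y)=\frac12\langle\pi(f)y_E,y_E\rangle$, with $\pi(f)$ symmetric. Let $\phi=\sum\lambda_ic_i+u\in\Omega$, with $u\in V_E$. Conjugating \eqref{L} with the help of Proposition \ref{moreau}, we get
$$\phi(x)=\sum_i\frac{\lambda_i}{r_i}\,p_i(x_0)^{r_i}+\frac12\big\langle\pi(u^{-1})^{-1}x_E,x_E\big\rangle .$$
The left hand side is linear in $(\lambda,u)$, so $u\mapsto\pi(u^{-1})^{-1}$ is the restriction of a linear map. At $u=e_E+ta$ its expansion is
$$\id+t\,\pi(a)+t^2\big(\pi(a)^2-\pi(a\circ a)\big)+O(t^3).$$
The linear map is therefore $\pi$, and $\pi(a)^2=\pi(a\circ a)$. So $\mathcal A=\pi(V_E)$ is a Jordan algebra of operators, and $\phi=\phi_{\lambda,\pi(u)}$. Since $\Omega$ spans $V$, statement (c) is proved. \epf

\end{document}
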